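# Extremal coordinate cubes and their witnesses in convex subgaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a convex, symmetric, subgaussian class. If $F$ has a skeleton, a typical $N$-dimensional coordinate projection of $F$ is known to contain an extremal cube on some proportional set of coordinates. We show that these coordinates may be taken to be *all* the sample points that fall in a fixed set of constant measure. If such a cube exists but no skeleton is assumed, the same holds after shrinking the cube by a factor of order $\log N/\log\log N$, and this order is optimal.

We also prove the random polytope inclusion of Litvak, Pajor, Rudelson and Tomczak-Jaegermann for $N\times n$ matrices, $N\le cn$, with i.i.d. isotropic subgaussian rows, once the short rows are deleted. The entries within a row need not be independent.

## 1 Introduction

The isomorphic method derives oracle inequalities by comparing a class of functions $F$ on a probability space $(\Omega,\mu)$ with its coordinate projection
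$$P_\sigma F=\{(f(X_i))_{i=1}^N: f\in F\},$$
where $\sigma=(X_i)_{i=1}^N$ is an independent sample from $\mu$. Mendelson [10] showed that for a convex, symmetric, $L$-subgaussian class, the comparison is valid above a gaussian fixed point $\rho_N$. He also found a geometric reason for its breakdown at that level.

**Definition 1.1** A set $J\subset\{1,\dots,N\}$ is *$t$-shattered* by a convex, symmetric class $F$ if
$$\sup_{f\in F}\sum_{i\in J}a_if(X_i)\ge t\|a\|_1\qquad\text{for every } a\in\mathbb R^J.$$
Equivalently, the closure of $P_JP_\sigma F=\{(f(X_i))_{i\in J}:f\in F\}$ contains the cube $tB_\infty^J$.

Let $D$ be the unit ball of $L_2(\mu)$. Suppose that $F\cap\rho_ND$ has a *skeleton*, that is, a subset of cardinality $e^{O(N)}$ with a comparable gaussian mean width. Theorem C of [10] states that then, with high probability, $F\cap\rho_ND$ shatters some set of $cN$ coordinates at the scale $c\rho_N$. Further results of this type appear in [11].

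These results do not say *which* coordinates carry the cube. They rely on a selection theorem of Rudelson and Vershynin [14], which, like its predecessors [4, 12], returns a subset that depends on the whole sample. Some coordinates do have to be dropped, since all the functions in $F$ may vanish on half of $\Omega$. But that is a defect of individual points, and one may ask whether it is the only kind. For $\Omega_0\subset\Omega$, put
$$I(\Omega_0)=\{i\le N: X_i\in\Omega_0\}.$$
We call $\Omega_0$ a *witness* at scale $t$ if the entire set $I(\Omega_0)$ is $t$-shattered with high probability. This leads to three questions.

1. Does a class with a skeleton have a witness of constant measure at the scale $\rho_N$?
2. If the cube exists but there is no skeleton, how much of the scale is lost by insisting on a witness?
3. For random polytopes, [10] recovers a cube inside an unspecified projection. Can the full inclusion that is known for independent entries be recovered?

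The name comes from Talagrand's witness of irregularity [15]. Roughly speaking, a bounded class that fails the uniform law of large numbers shatters almost every finite sample from some set of positive measure. That theorem is qualitative, and its analogue at a given sample size is false in general. The unit ball of $L_\infty$ on a uniform $N$-point space shatters all the distinct sample points. Yet every set of constant measure is likely to receive a repeated point, so there is no witness at any scale. Subgaussian bounds are not an obvious remedy either: Bourgain and Lewko [1] showed that a bounded subgaussian orthonormal system has a proportional Sidon subset, but need not be Sidon itself.

Our first result answers Question (1). Precise definitions of $\rho_N$, $k^*$ and $\alpha$-skeletons are given in Section 2.

**Theorem A.** *Given $L\ge1$ and $0<\alpha<1$, there is $c=c(L,\alpha)>0$ with the following property. Let $F$ be convex, symmetric and $L$-subgaussian, let $N\ge k^*$, and assume that $F\cap\rho_ND$ has an $\alpha$-skeleton. Then there is $\Omega_0\subset\Omega$ with $\mu(\Omega_0)\ge c$ such that, with probability at least $1-2e^{-cN}$, the set $I(\Omega_0)$ is $c\rho_N$-shattered by $F\cap\rho_ND$.*

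Since $|I(\Omega_0)|$ is typically proportional to $N$, this contains Theorem C of [10]. The proof uses no selection theorem. A more precise version is Theorem 4.2.

The answer to Question (2) is that a witness still exists, at a price whose order can be determined.

**Theorem B.** *(1) Given $L\ge1$ and $0<\delta<1$, there are $c>0$ and $N_0$, depending only on $L$ and $\delta$, with the following property. Let $F$ be convex, symmetric and $L$-subgaussian, let $\rho>0$ and $N\ge N_0$. Assume that with probability at least $1/2$, some set of at least $\delta N$ coordinates is $\delta\rho$-shattered by $F\cap\rho D$. Then there is $\Omega_0$ with $\mu(\Omega_0)\ge c$ such that, with probability at least $1-N^{-1/5}$, the set $I(\Omega_0)$ is shattered by $F\cap\rho D$ at the scale*
$$c_0\,\delta\rho\,\frac{\log\log N}{\log N},$$
*where $c_0>0$ is an absolute constant.*

*(2) There are absolute constants $L,\delta,C$ and, for every large $N$, a class $F$ that satisfies the assumptions of (1) with $\rho=\rho_N$ and has the following property. If $\mu(\Omega_0)\ge\gamma>0$ and $N\ge N_1(\gamma)$, then with probability at least $1-2/N$, the set $I(\Omega_0)$ is not shattered by $F$ at the scale $C\rho_N\log\log N/\log N$.*

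Thus the skeleton in Theorem A cannot be replaced by the mere existence of an extremal cube.

Turning to Question (3), let $\Gamma$ be the $N\times n$ matrix whose rows $X_1,\dots,X_N$ are independent copies of an isotropic subgaussian vector $X$. When $X$ has i.i.d. coordinates, Litvak, Pajor, Rudelson and Tomczak-Jaegermann [9] proved that for $N\le cn$, with high probability,
$$c\big(B_\infty^N\cap\sqrt{\log(n/N)}\,B_2^N\big)\subset\Gamma B_1^n.\tag{1.1}$$
In compressed sensing this is called the $\ell_1$-quotient property. It has been extended to heavy-tailed entries [6], and in [5] to very general independent *columns*. These proofs use the independence of the $n$ vertices of the polytope. When only the rows are independent, [10, 11] give a cube of size $\sqrt{\log(n/N)/N}$ in some proportional coordinate projection. We obtain the whole body in (1.1), on an explicit set of coordinates.

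**Theorem C.** *Given $L\ge1$ and $0<\kappa\le1$, there is $c=c(L,\kappa)>0$ with the following property. Let $X$ be isotropic and $L$-subgaussian in $\mathbb R^n$, let $N\le cn$ and $0<\beta\le1/2$, and set $I=\{i:\|X_i\|_2\ge\kappa\sqrt n\}$. Then, with probability at least $1-2\exp(-cn^{1-\beta}N^\beta)$,*
$$c\big(B_\infty^I\cap\sqrt{\beta\log(n/N)}\,B_2^I\big)\subset P_I\Gamma B_1^n.$$

In particular, (1.1) holds, with no row deleted, for every isotropic subgaussian distribution on $\{-1,1\}^n$ or on $\sqrt nS^{n-1}$. In general some deletion is needed, because $X$ may vanish with probability $1/2$.

Theorems A and C follow from one lower bound, proved in Section 3. For a suitable random element $\theta$ of $F$, we start from the sum of the positive parts of $a_i\theta(X_i)$, and replace positive parts by linear terms, one block at a time. Each replacement is paid for by a small change of density, which barely moves the barycenter of $\theta$. Section 4 constructs $\theta$ and deduces the two theorems. Section 5 proves the first part of Theorem B by a different argument, built on the hard-core containers of Campos and Samotij [2]. The example that proves the second part is in Section 6.

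## 2 Notation

The letters $c,C,c_1,\dots$ denote positive constants, which may change from line to line and are absolute unless stated otherwise. We write $A\sim B$ if $cA\le B\le CA$, and $[N]=\{1,\dots,N\}$. For $a\in\mathbb R^N$ and $J\subset[N]$, the vector $a_J$ equals $a$ on $J$ and $0$ elsewhere.

The space $\Omega$ is standard Borel, and functions are defined everywhere. We assume that $F$ has a countable subclass such that each $f\in F$ is the limit, pointwise and in $L_2$, of a sequence from that subclass. All suprema and choices below can then be taken measurable.

Let $\|f\|_{\psi_q}=\inf\{t>0:\mathbb E\exp(|f/t|^q)\le2\}$. A convex, symmetric class is *$L$-subgaussian* if $\|f\|_{\psi_2}\le L\|f\|_{L_2}$ on $F$, and hence on its span. A vector $X$ in $\mathbb R^n$ is *$L$-subgaussian* if its linear functionals are, and *isotropic* if $\mathbb E\langle X,t\rangle^2=\|t\|_2^2$ for all $t$.

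**Definition 2.1** [10] Let $(G_f)$ be the canonical gaussian process on $L_2(\mu)$. Put $H(\rho)=\mathbb E\sup_{f\in2F\cap\rho D}G_f$ and $d_F=\sup_{f\in F}\|f\|_{L_2}$. For a fixed constant $Q=Q(L)\ge1$, let
$$\rho_N=\inf\{0<\rho\le d_F: H(\rho)\le\rho\sqrt N/Q\},$$
and let $k^*$ be the first $N$ for which this set is nonempty. An *$\alpha$-skeleton* of $F\cap\rho_ND$ is a subset $A$ with
$$|A|\le e^{N/\alpha}\qquad\text{and}\qquad\mathbb E\sup_{f\in A}G_f\ge\alpha\,\mathbb E\sup_{f\in F\cap\rho_ND}G_f.$$

The function $H$ is nondecreasing and, by convexity, $H(\rho)/\rho$ is nonincreasing.

Let $(\varepsilon_i)$ be independent random signs, independent of $\sigma$. For $b\in\mathbb R^N$, set
$$Y_b(f)=\sum_{i=1}^N\varepsilon_ib_if(X_i).$$
This process is linear in $f$ and satisfies $\|Y_b(f)\|_{\psi_2}\le CL\|b\|_2\|f\|_{L_2}$. Generic chaining and the majorizing measures theorem therefore give the following.

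**Theorem 2.2** [16] *Let $F$ be convex, symmetric and $L$-subgaussian, and let $0\in T\subset F$, $b\in\mathbb R^N$ and $u\ge1$. With probability at least $1-e^{-u}$,*
$$\sup_{f\in T}|Y_b(f)|\le CL\|b\|_2\Big(\mathbb E\sup_{f\in T}G_f+\sqrt u\,\sup_{f\in T}\|f\|_{L_2}\Big).$$
*In particular, for a fixed $f\in F$, with probability at least $1-e^{-u}$,*
$$|Y_b(f)|\le CL\sqrt u\,\|b\|_2\|f\|_{L_2}.\tag{2.1}$$

## 3 Bounds for diffuse random functions

Throughout this section, $F\subset D$ is convex, symmetric and $L$-subgaussian. Let $\theta$ be a symmetric random element of $F$ that takes finitely many values. We write $\mathbb E_\theta$ and $\Pr_\theta$ for expectation and probability with respect to $\theta$ alone.

For $s\ge1$, let $\mathcal H_s$ be the set of functions $h$ of $\theta$ with $0\le h\le e^s$ and $\mathbb E_\theta h=1$. Put
$$F_s=\{\mathbb E_\theta h\theta:h\in\mathcal H_s\}\subset F,\qquad w(x)=\mathbb E_\theta|\theta(x)|.$$

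**Definition 3.1** The random function $\theta$ is *$(k,m)$-diffuse* if $F_s\subset\sqrt{s/k}\,D$ for every $1\le s\le m$.

For an integer $p\ge1$, let $\|a\|_{(p)}=\sup\{\langle a,y\rangle:y\in B_\infty^N\cap\sqrt pB_2^N\}$. If $p\ge N$, this is $\|a\|_1$.

**Theorem 3.2** *Given $L\ge1$ and $0<\kappa\le1$, there is $c=c(L,\kappa)>0$ with the following property. Let $\theta$ be $(k,4p)$-diffuse and let $N\le ck$. With probability at least $1-2e^{-ck}$, every $a\in\mathbb R^N$ supported on $\{i:w(X_i)\ge\kappa\}$ satisfies*
$$\sup_{f\in F}\sum_{i=1}^Na_if(X_i)\ge\frac\kappa{32}\|a\|_{(p)}.$$

### 3.1 Removing positive parts

For a function $V$ of $\theta$, let $\Psi_s(V)=\max_{h\in\mathcal H_s}\mathbb E_\theta hV$. This is the average of the top $e^{-s}$ fraction of the values of $V$.

**Lemma 3.3** *If $\Pr_\theta(V_i\ge0)\ge1/2$ for $i\le M$, and $s,s'\ge1$, then*
$$\Psi_s(\max_iV_i)\le(1+Me^{s-s'})\max_i\Psi_{s'}(V_i).$$

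**Proof.** Let $R=\max_i\Psi_{s'}(V_i)$, which is nonnegative. The event $A=\{V_i>R\}$ has probability less than $e^{-s'}$; otherwise its normalized indicator would give $\Psi_{s'}(V_i)>R$. Since $\Pr_\theta(V_i\ge0)\ge e^{-s'}$, there is $h\in\mathcal H_{s'}$ that equals $e^{s'}$ on $A$ and vanishes on $\{V_i<0\}$. Hence
$$R\ge\mathbb E_\theta hV_i\ge e^{s'}\mathbb E_\theta(V_i-R)_+.$$
Now integrate the inequality $\max_iV_i\le R+\sum_i(V_i-R)_+$ against an element of $\mathcal H_s$. ∎

The next lemma is the main step.

**Lemma 3.4** *Let $\theta$ be $(k,4p)$-diffuse. Let $b=b^1+\dots+b^m$, where $m\le p$ and the vectors $b^l\in\mathbb R^N$ have disjoint supports. For $u\ge1$, with probability at least $1-2^me^{-u}$,*
$$\sum_{l\le m}\mathbb E_\theta|Y_{b^l}(\theta)|\le4\sup_{f\in F_{4p}}Y_b(f)+CL\sqrt{u/k}\sum_{l\le m}\|b^l\|_2.$$

**Proof.** Write $Y_l=Y_{b^l}$, and order the vectors so that $\alpha_l=\|b^l\|_2$ is nonincreasing. Put $j_*=\lfloor\log_2m\rfloor$, $s_j=2^{j+1}$ and $\Lambda_j=\{l\le m:2^j\le l<2^{j+1}\}$. Define
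$$V_j=\sum_{l<2^j}Y_l(\theta)+\sum_{l\ge2^j}Y_l(\theta)_+\qquad(0\le j\le j_*+1).$$
For $j\le j_*$ and $P\subset\Lambda_j$, define
$$V_{j,P}=\sum_{l<2^j}Y_l(\theta)+\sum_{l\in P}Y_l(\theta)+\sum_{l\ge2^{j+1}}Y_l(\theta)_+.$$
Then $V_j=\max_PV_{j,P}$. As a function of $\theta$, each $V_{j,P}$ is the sum of a symmetric variable and a nonnegative one. By Lemma 3.3,
$$\Psi_{s_j}(V_j)\le\big(1+(2/e^2)^{2^j}\big)\max_P\Psi_{s_{j+1}}(V_{j,P}).\tag{3.1}$$

Fix $j$ and $P$. Let $h$ attain $\Psi_{s_{j+1}}(V_{j,P})$; for definiteness, take the first optimal vertex of the polytope $\mathcal H_{s_{j+1}}$. Set $g=\mathbb E_\theta h\theta$. Since $s_{j+1}\le4p$, we have $\|g\|_{L_2}\le\sqrt{s_{j+1}/k}$. Testing $V_{j+1}$ against $h$ gives
$$\Psi_{s_{j+1}}(V_{j+1})\ge\Psi_{s_{j+1}}(V_{j,P})+\sum_{l\in\Lambda_j\setminus P}Y_l(g).\tag{3.2}$$
The processes $Y_l$ with $l\in\Lambda_j\setminus P$ do not appear in $V_{j,P}$, so they are independent of $g$. The sum of their coefficient vectors has Euclidean norm at most $2^{j/2}\alpha_{2^j}$. By (2.1), with probability at least $1-e^{-u}$, the last sum in (3.2) is at least $-\Delta_j$, where
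$$\Delta_j=CL\sqrt{u/k}\;2^j\alpha_{2^j}.$$

There are $\sum_j2^{|\Lambda_j|}\le2^m$ pairs $(j,P)$. On the event that the estimate holds for all of them, iterate (3.1) and (3.2). Since $\prod_{j\ge0}(1+(2/e^2)^{2^j})=(1-2/e^2)^{-1}\le2$,
$$\frac12\sum_l\mathbb E_\theta|Y_l(\theta)|=\mathbb E_\theta V_0\le\Psi_{s_0}(V_0)\le2\Psi_{4p}(Y_b(\theta))+2\sum_j\Delta_j.$$
Finally, $\Psi_{4p}(Y_b(\theta))=\sup_{f\in F_{4p}}Y_b(f)$ and $\sum_j2^j\alpha_{2^j}\le2\sum_l\alpha_l$. ∎

### 3.2 A uniform lower bound

The left-hand side in Lemma 3.4 is controlled by a Khintchine inequality in which only $\theta$ is averaged.

**Lemma 3.5** *Let $\theta$ be $(k,1)$-diffuse, $b\in\mathbb R^N$ and $u\ge1$. With probability at least $1-2^Ne^{-u}$,*
$$\mathbb E_\theta|Y_b(\theta)|\ge\frac1{2\sqrt2}\Big(\sum_ib_i^2w(X_i)^2\Big)^{1/2}-CL\sqrt{u/k}\,\|b\|_2.$$

**Proof.** For $P\subset[N]$, let $g_P=\mathbb E_\theta\,\mathrm{sign}(Y_{b_P}(\theta))\theta$, where $\mathrm{sign}(0)=0$. By symmetry, $1+\mathrm{sign}(Y_{b_P}(\theta))\in\mathcal H_1$ and $\mathbb E_\theta\theta=0$. Thus $g_P\in F_1$ and $\|g_P\|_{L_2}\le k^{-1/2}$. Also,
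$$\mathbb E_\theta|Y_b(\theta)|\ge\mathbb E_\theta|Y_{b_P}(\theta)|+Y_{b_{P^c}}(g_P).$$
By independence and (2.1), with the stated probability the last term is at least $-\Delta=-CL\sqrt{u/k}\|b\|_2$ for every $P$. On that event,
$$\mathbb E_\theta|Y_{b_P}(\theta)-Y_{b_{P^c}}(\theta)|\le2\mathbb E_\theta|Y_b(\theta)|+2\Delta\qquad\text{for every }P.$$
Average over $P$. By Khintchine's inequality, the average of the left-hand side is at least $2^{-1/2}\mathbb E_\theta(\sum_ib_i^2\theta(X_i)^2)^{1/2}$. By Jensen's inequality, this is at least $2^{-1/2}(\sum_ib_i^2w(X_i)^2)^{1/2}$. ∎

**Proof of Theorem 3.2.** We may assume that $p\le N$. The assertion is invariant under changes of sign of the $a_i$, so it suffices to bound $\sup_{f\in F_{4p}}Y_a(f)$ from below. Let $\eta=c_1\kappa/L$ and $u=\eta^2k$, where $c_1$ is a small absolute constant. If $c$ is small enough, then $u\ge1$ and $N\le k$.

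*Step 1: a fixed vector.* We use a partition in the spirit of Montgomery-Smith [13]. Given $b$, choose $y\in B_\infty^N\cap\sqrt pB_2^N$ with $\langle b,y\rangle=\|b\|_{(p)}$. Scan the coordinates, closing a group whenever the sum of its $y_i^2$ reaches $1$. At most $p$ groups are closed. If exactly $p$ are closed, then $y$ vanishes on the remaining coordinates, which we add to the last group. Otherwise the remaining coordinates form one more group.

There are at most $p$ groups, and $\sum y_i^2\le2$ on each. Hence the restrictions $b^l$ of $b$ to the groups satisfy $\|b\|_{(p)}\le\sqrt2\sum_l\|b^l\|_2$.

Apply Lemma 3.4 to this decomposition and Lemma 3.5 to each $b^l$. Outside an event of probability $(N+1)2^Ne^{-u}$, if $w(X_i)\ge\kappa$ on the support of $b$, then
$$\sup_{f\in F_{4p}}Y_b(f)\ge\frac\kappa{16}\sum_l\|b^l\|_2\ge\frac\kappa{23}\|b\|_{(p)}.\tag{3.3}$$

*Step 2: an upper bound.* For $h\in\mathcal H_s$ and $\lambda>0$, Jensen's inequality gives $\lambda\mathbb E_\theta hG_\theta\le s+\log\mathbb E_\theta e^{\lambda G_\theta}$. Since $\|\theta\|_{L_2}\le1$, integrating and optimizing in $\lambda$ yields $\mathbb E\sup_{f\in F_s}G_f\le\sqrt{2s}$.

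Apply Theorem 2.2 to $F_{4p}$, with $3k$ in place of $u$, at each point of a $1/2$-net of $S^{N-1}$ of cardinality at most $5^N$. With probability at least $1-e^{-k}$,
$$\sup_{f\in F_{4p}}|Y_v(f)|\le CL\sqrt p\,\|v\|_2\qquad\text{for every }v\in\mathbb R^N.\tag{3.4}$$

*Step 3: approximation.* Let $\|a\|_{(p)}=1$, so that $\|a\|_1\le\sqrt{N/p}$. Round each $a_i$ towards zero to a multiple of $\eta/\sqrt{pN}$, and call the result $b$. Then
$$\operatorname{supp}b\subset\operatorname{supp}a,\qquad\|a-b\|_2\le\eta/\sqrt p,\qquad\|b\|_{(p)}\ge1-\eta.$$
The possible vectors $b$ correspond to integer vectors of $\ell_1$ norm at most $N/\eta$, so there are at most $(12/\eta)^N$ of them. If (3.4) holds and Step 1 succeeds for all of them, then every $a$ as in the theorem with $\|a\|_{(p)}=1$ satisfies
$$\sup_{f\in F_{4p}}Y_a(f)\ge\frac{\kappa(1-\eta)}{23}-CL\eta\ge\frac\kappa{32}.$$
The probability of failure is at most $(N+1)(24/\eta)^Ne^{-\eta^2k}+e^{-k}$. This is at most $2e^{-ck}$ if $N\le ck$ and $c$ is small enough. ∎

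## 4 Skeletal classes and their witnesses

### 4.1 From separated sets to witnesses

Every large separated set yields a diffuse random function. The proof is a mean-field variational argument. The underlying idea, giving up some entropy in order to remove correlations, is familiar from measure decompositions such as [3].

**Lemma 4.1** *Let $F\subset D$ be convex and symmetric, and let $A\subset F$ be a finite set that is $\delta$-separated in $L_2$, with $\log|A|\ge k\ge3$. Then there is a symmetric, finitely valued $\theta\in F$ that satisfies $\|\theta\|_{L_2}\ge\delta/2$ and is $(k/6,m)$-diffuse for every $m$.*

**Proof.** For a probability measure $\nu$ on $A$, let $m_\nu$ be its barycenter and $\mathrm{Ent}(\nu)$ its Shannon entropy. Choose $\nu$ maximizing
$$\Phi(\nu)=\mathrm{Ent}(\nu)+\frac k2\|m_\nu\|_{L_2}^2.$$
The maximizer has full support, because $-x\log x$ has infinite slope at $0$. Hence $\log\nu(f)-k\langle m_\nu,f\rangle$ is constant on $A$. Substituting this in the definition of relative entropy, we get for every $\nu'$
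$$\mathrm{KL}(\nu'\|\nu)=\Phi(\nu)-\Phi(\nu')+\frac k2\|m_{\nu'}-m_\nu\|_{L_2}^2\ge\frac k2\|m_{\nu'}-m_\nu\|_{L_2}^2.\tag{4.1}$$

Comparison with the uniform measure gives $\mathrm{Ent}(\nu)\ge\log|A|-k/2\ge\frac12\log|A|$. On the other hand, $\mathrm{Ent}(\nu)\le\log2+(1-\max_f\nu(f))\log|A|$. Therefore $\max_f\nu(f)\le3/4$.

Let $(f,f')$ have the law $\nu\otimes\nu$ conditioned on $\{f\ne f'\}$, an event of probability at least $1/4$. Set $\theta=(f-f')/2$. If this law is reweighted by $h\in\mathcal H_s$, each of its two marginals has density at most $4e^s\le e^{3s}$ with respect to $\nu$. By (4.1), both barycenters are within $\sqrt{6s/k}$ of $m_\nu$. Hence $\|\mathbb E_\theta h\theta\|_{L_2}\le\sqrt{6s/k}$. ∎

**Theorem 4.2** *Given $L\ge1$ and $\delta,\tau,\epsilon\in(0,1]$, there is $c>0$, depending only on these parameters, with the following property. Let $F$ be convex, symmetric and $L$-subgaussian, and let $\mu(|f|\ge\tau\|f\|_{L_2})\ge q$ for every $f\in F$. Assume that $F\cap\rho D$ contains at least $e^k$ points that are $\delta\rho$-separated, where $\rho>0$.*

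*Then there is $\Omega_1$ with $\mu(\Omega_1)\ge q-\epsilon$ such that for every $N$, with probability at least $1-2e^{-ck}$, every $J\subset I(\Omega_1)$ with $|J|\log(eN/|J|)\le ck$ is $(\epsilon\tau\delta\rho/64)$-shattered by $F\cap\rho D$.*

**Proof.** We may assume that $\rho=1$, $F\subset D$ and $k\ge3$. Take $\theta$ from Lemma 4.1, and put $\kappa=\epsilon\tau\delta/2$ and $\Omega_1=\{w\ge\kappa\}$. The function $x\mapsto\Pr_\theta(|\theta(x)|\ge\tau\delta/2)$ takes values in $[0,1]$ and has mean at least $q$. It is therefore at least $\epsilon$ on a set of measure at least $q-\epsilon$, and that set is contained in $\Omega_1$.

Let $c_1$ be the constant of Theorem 3.2. Let $m\le N$ be the largest integer with $m\log(eN/m)\le c_1k/12$; if there is none, there is nothing to prove. Apply Theorem 3.2, with $p=m$, to each subsample of size $m$. The total probability of failure is at most $2\binom Nme^{-c_1k/6}\le2e^{-c_1k/12}$. ∎

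To pass from all small subsets of $I(\Omega_1)$ to a witness, we shrink $\Omega_1$.

**Lemma 4.3** *Let $\mu(\Omega_1)\ge\gamma>0$, $N\ge20/\gamma$ and $t>0$. Assume that with probability at least $1-\epsilon\ge1/2$, all subsets of $I(\Omega_1)$ of cardinality at most $\gamma N$ are $t$-shattered. Then there is $\Omega_0$ with $\mu(\Omega_0)\ge\gamma/4$ such that $I(\Omega_0)$ is $t$-shattered with probability at least $1-\epsilon-e^{-\gamma^2N/2}$.*

**Proof.** A point of mass at least $5/N$ is sampled twice with probability greater than $1/2$, and two equal points cannot be shattered. So all the atoms in $\Omega_1$ have mass less than $5/N\le\gamma/4$. Hence there is $\Omega_0\subset\Omega_1$ with $\gamma/4\le\mu(\Omega_0)\le\gamma/2$. By Hoeffding's inequality, $\Pr(|I(\Omega_0)|>\gamma N)\le e^{-\gamma^2N/2}$. ∎

**Proof of Theorem A.** We may assume that $\rho=\rho_N>0$ and, by decreasing $c$, that $N$ is large. The definition of $\rho_N$ and the monotonicity of $H$ give $H(\rho)\ge\rho\sqrt N/Q$. Since $2F\cap\rho D\subset2(F\cap\rho D)$, the skeleton $A$ satisfies $\mathbb E\sup_AG_f\ge\alpha\rho\sqrt N/(2Q)$.

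Let $\delta=\alpha^{3/2}/(6Q)$, and let $A'$ be a maximal $\delta\rho$-separated subset of $A$. By the gaussian maximal inequality,
$$\frac{\alpha\rho\sqrt N}{2Q}\le\rho\sqrt{2\log|A'|}+\delta\rho\sqrt{2N/\alpha}.$$
Thus $\log|A'|\ge k:=\alpha^2N/(32Q^2)$.

By the Paley–Zygmund inequality, Theorem 4.2 applies with $\tau=1/2$, some $q=q(L)>0$, and $\epsilon=q/2$. It covers all subsets of $I(\Omega_1)$ of cardinality at most $\gamma N$, for some $0<\gamma(L,\alpha)\le q/2$. Lemma 4.3 completes the proof. ∎

**Remark 4.4** If $\mu$ has good concentration, no point has to be discarded. Let $\mu$ be uniform on $\{-1,1\}^n$, and let $T\subset B_2^n$ be a closed, convex, symmetric set with at least $e^k$ points that are $\delta$-separated, where $k\ge3$ and $\delta\le1$. Take $\theta$ from Lemma 4.1. Then $w(x)=\mathbb E_\theta|\langle\theta,x\rangle|$ is convex and has a subgradient in $F_1$ at every point, so it is $\sqrt{6/k}$-Lipschitz. Its mean is at least $\delta/(2\sqrt2)$. Talagrand's concentration inequality for convex Lipschitz functions (see [8]) gives $\mu(w<\delta/4)\le2e^{-c\delta^2k}$. Hence, for $N\le c(\delta)k$, a random sign matrix satisfies $(\delta/128)B_\infty^N\subset\Gamma T$ with probability at least $1-2e^{-c(\delta)k}$.

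### 4.2 Random polytopes

**Proof of Theorem C.** Identify $t\in B_1^n$ with $\langle t,\cdot\rangle$, and let $\theta$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. Then $w(x)=\|x\|_1/n$. For $h\in\mathcal H_s$,
$$\|\mathbb E_\theta h\theta\|_2^2=\frac1{4n^2}\sum_{j=1}^n\big(h(e_j)-h(-e_j)\big)^2\le\frac{\mathbb E_\theta h^2}{2n}\le\frac{e^s}{2n}.$$
So $\theta$ is $(k,4p)$-diffuse for
$$p=\Big\lceil\frac\beta4\log\frac nN\Big\rceil,\qquad k=e^{-4}n^{1-\beta}N^\beta.$$
Note that $k/N\ge e^{-4}\sqrt{n/N}$, which is as large as we wish if $c$ is small.

It remains to compare $w$ with the Euclidean norm. Let $\epsilon=\epsilon(L,\kappa)$ be small and put $m=\lceil\epsilon n\rceil$; we may assume that $n\ge1/\epsilon$. Take a union bound over the sets of $m$ coordinates and over $1/2$-nets of their unit spheres. The probability that the $m$ largest coordinates of $X$ have Euclidean norm greater than $\kappa\sqrt n/2$ is then at most
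$$2(5en/m)^m\exp(-\kappa^2n/16L^2)\le2e^{-c_1n},\qquad c_1=c_1(L,\kappa).$$
Outside this event, the other coordinates are at most $\kappa/(2\sqrt\epsilon)$ in absolute value. If also $\|X\|_2\ge\kappa\sqrt n$, their squares sum to at least $3\kappa^2n/4$, and therefore $w(X)\ge\kappa\sqrt\epsilon$.

Hence, with probability at least $1-2Ne^{-c_1n}$, we have $w(X_i)\ge\kappa\sqrt\epsilon$ for every $i\in I$. Theorem 3.2 compares the support functions of the two bodies and gives
$$\frac{\kappa\sqrt\epsilon}{32}\big(B_\infty^I\cap\sqrt pB_2^I\big)\subset P_I\Gamma B_1^n.$$
The stated probability follows after decreasing $c$. ∎

## 5 Witnesses without a skeleton

Without a skeleton, the functions responsible for the cube may all have very small $L_2$ norms, and the argument of Section 4 is not available. Instead, we first cover the sample by a few shattered sets, and then use convexity and independence to combine them.

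### 5.1 Covering the sample

Let $\mathcal S$ be a measurable family of finite multisets in $\Omega$ that is closed under taking sub-multisets. Unions are taken with multiplicity. Given $\Omega_1$, let $U_K$ be the least number of points that must be deleted from $(X_i)_{i\in I(\Omega_1)}$ so that the rest is a union of $2K$ members of $\mathcal S$.

**Theorem 5.1** *Given $0<\delta<1$, there are $K_0$ and $N_0$ with the following property. Let $N\ge N_0$, and assume that with probability at least $1/2$, the sample contains a member of $\mathcal S$ with at least $\delta N$ points. Then there is $\Omega_1$ with $\mu(\Omega_1)\ge\delta/4$ such that $\mathbb EU_K\le NK^{-K/4}$ for every power of two $K\ge K_0$.*

The choice of $\Omega_1$ in Step 1 adapts the container construction of Campos and Samotij [2, Theorem B]. Steps 2 and 3 turn it into a covering.

**Proof.** Below, $K$ ranges over the powers of two that are at least $K_0$.

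*Step 1: choosing the set.* Let $M=16N$. Let $\nu_K$ be the law of a symbol that is a $\mu$-distributed point with probability $1/(4K)$ and is blank otherwise. A word $y$ of $M$ symbols defines a multiset, with blanks ignored. For a multiset $S$, put
$$Z_K(S)=\nu_K^M\{y:S\cup y\in\mathcal S\},\qquad C_K(S)=\{x:Z_K(S\cup\{x\})\ge(1-K^{-1/2})Z_K(S)\}.$$
If $S\in\mathcal S$, the blank word shows that $Z_K(S)\ge(1-\frac1{4K})^M\ge e^{-8N/K}$.

Given $A\in\mathcal S$, start from $S=\emptyset$. As long as some point of $A\setminus S$ lies outside $C_K(S)$, add it to $S$. Each addition multiplies $Z_K(S)$ by at most $\exp(-K^{-1/2})$. The process therefore ends with $S_K\subset A$ satisfying
$$|S_K|\le8N/\sqrt K,\qquad A\setminus S_K\subset C_K(S_K).$$

Consider all sequences of index sets $J_K\subset[N]$ with $|J_K|\le8N/\sqrt K$. If $K_0=K_0(\delta)$ is large, then $\sum_K|J_K|\le\delta N/2$, and the number of these sequences is at most
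$$\prod_K(e\sqrt K/8)^{8N/\sqrt K}\le e^{\delta^2N/16}.$$

Suppose that $\mu(\bigcap_KC_K(S_K))<\delta/4$ for every choice of members $S_K\in\mathcal S$. Fix a sequence $(J_K)$ and condition on the points it indexes, assuming that each $S_K=(X_i)_{i\in J_K}$ belongs to $\mathcal S$. By Hoeffding's inequality, the probability that at least $\delta N/2$ other sample points lie in $\bigcap_KC_K(S_K)$ is at most $e^{-\delta^2N/8}$. So the sample contains a member with at least $\delta N$ points with probability at most $e^{-\delta^2N/16}<1/2$, a contradiction.

We may thus fix members $S_K\in\mathcal S$ for which $\Omega_1=\bigcap_KC_K(S_K)$ has measure at least $\delta/4$.

*Step 2: independent chains.* Fix $K$. Call a word $y$ *admissible* if $S_K\cup y\in\mathcal S$, and let $\pi$ be $\nu_K^M$ conditioned on admissibility. Say that $y$ *blocks* $x$ if $S_K\cup y\cup\{x\}\notin\mathcal S$. For $x\in\Omega_1$,
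$$\pi\{y:y\text{ blocks }x\}=1-\frac{Z_K(S_K\cup\{x\})}{Z_K(S_K)}\le K^{-1/2}.\tag{5.1}$$

Run $2K$ independent chains, each started from $\pi$, for $M$ rounds. In round $i$, each chain draws a fresh proposal $z$ with law $\nu_K$, and exchanges it with its $i$-th symbol if the resulting word is admissible. This map is an involution on the pairs $(y,z)$ with $y$ admissible, and it preserves $\nu_K^{M+1}$. Hence, at the start of every round, the $2K$ states are independent and have law $\pi$.

A proposed point that its chain does not block is accepted, and it stays in that chain until the end. The final state of each chain is a member of $\mathcal S$.

*Step 3: extracting a sample.* Let $n_i(x)$ be the number of chains that do not block $x$ at the start of round $i$. The round has no output unless exactly one proposal is non-blank. In that case, call the proposed point $x$ and use fresh randomness as follows.

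- If $n_i(x)\ge K$ and the proposing chain does not block $x$, output $x$ with probability $K/n_i(x)$.
- If $n_i(x)\ge K$ and the proposing chain blocks $x$, output nothing.
- If $n_i(x)<K$, output $x$ with probability $1/2$, and call this output *lost*.

The proposing chain is uniformly distributed and independent of $x$. So, given the past and $x$, the point is output with probability exactly $1/2$. Consequently, conditionally on the past, each round has an output with probability
$$q=\frac14\Big(1-\frac1{4K}\Big)^{2K-1}\in\Big[\frac18,\frac14\Big],$$
and that output has law $\mu$. The outputs thus form an i.i.d. sample from $\mu$ of an independent binomial size. This size has mean at least $2N$, so it is at least $N$ with probability at least $1/2$.

Every output that is not lost belongs to the final state of its chain. These outputs therefore form a union of $2K$ members of $\mathcal S$. By (5.1) and independence, $\Pr(n_i(x)<K)\le4^KK^{-K/2}$ for $x\in\Omega_1$. So the expected number of lost outputs in $\Omega_1$ is at most $Mq\,4^KK^{-K/2}$. Condition on having at least $N$ outputs and keep the first $N$. If $K_0$ is large, we get
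$$\mathbb EU_K\le8N\,4^KK^{-K/2}\le NK^{-K/4}.\qquad∎$$

### 5.2 Combining the shattered sets

We now work under the assumptions of Theorem B(1). Replacing $F$ by $\rho^{-1}(F\cap\rho D)$, we assume that $\rho=1$ and $F\subset D$. For $a\in\mathbb R^N$, put
$$[a]_r=\sup_{f\in F\cap rD}\sum_ia_if(X_i),\qquad[a]=[a]_1.$$
Let $R_0=R_0(L,\delta)$ be a large constant, and let $N$ be large in terms of $R_0$. Set
$$R_{j+1}=R_j^{9/8},\qquad s_j=N/R_j,\qquad r_j=R_j^{-1/4}.$$
Let $j_*$ be the last index with $s_j\ge1$. Note that $j_*\le C\log\log N$.

Let $\mathcal S$ consist of the multisets $P$ such that, for every $j\le j_*$, each sub-multiset of $P$ with at most $s_j$ points is $(\delta/2)$-shattered by $F\cap r_jD$. The next lemma is a variant of James's blocking argument [7].

**Lemma 5.2** *A multiset with at least $\delta N$ points that is $\delta$-shattered by $F$ contains a member of $\mathcal S$ with at least $\delta N/2$ points.*

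**Proof.** Fix $j$. Choose a maximal family of disjointly supported vectors $a^1,\dots,a^m$ on the multiset, such that
$$|\operatorname{supp}a^l|\le s_j,\qquad\|a^l\|_1=1,\qquad[a^l]_{r_j}<\delta/2.$$
For each $\xi\in\{-1,1\}^m$, there is $f_\xi\in F$ with $\sum_ia_i^lf_\xi(X_i)=\frac34\delta\xi_l$ for all $l$. The functions $g_l=2^{-m}\sum_\xi\xi_lf_\xi$ belong to $F$ and satisfy $\sum_ia_i^lg_l(X_i)=\frac34\delta$. Hence $\|g_l\|_{L_2}>r_j$.

By Bessel's inequality, $\sum_l\|g_l\|_{L_2}^2\le1$. Thus $m\le r_j^{-2}$, and the supports cover at most $NR_j^{-1/2}$ points. Delete these points for every $j$. By maximality, what remains belongs to $\mathcal S$. At most $N\sum_jR_j^{-1/2}\le\delta N/2$ points were deleted. ∎

Next, we show that restricting a vector to a small set cannot increase its norm by much.

**Lemma 5.3** *With probability at least $1-(j_*+1)/N$, for every $j\le j_*$, every $J\subset[N]$ with $|J|\le s_j$ and every $a\in\mathbb R^N$,*
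$$[a_J]_{r_j}\le3[a]+6Lr_j\log R_j\,\big(\|a\|_1+3s_j\|a_{J^c}\|_\infty\big).$$

**Proof.** Fix $j$ and drop it from the notation. For each $J$, take a $1/2$-net, of cardinality at most $5^{|J|}$, of the unit sphere of the seminorm $[\cdot]_r$ on $\mathbb R^J$. For each point of the net, choose a function in $F\cap rD$ that attains at least $5/6$ of its norm. This gives a set $\mathcal N_J$, depending only on $(X_i)_{i\in J}$, such that for every $a$,
$$[a_J]_r\le3\max_{f\in\mathcal N_J}\sum_{i\in J}a_if(X_i)\le3[a]+3\max_{f\in\mathcal N_J}\sum_{i\notin J}|a_i||f(X_i)|.\tag{5.2}$$
(If the seminorm vanishes, take $\mathcal N_J=\{0\}$.)

Condition on $(X_i)_{i\in J}$ and fix $f\in\mathcal N_J$. Then $\|f\|_{\psi_1}\le2\|f\|_{\psi_2}\le2Lr$. The variables
$$v_i=\Big(\frac{|f(X_i)|}{2Lr}-\log R\Big)_+,\qquad i\notin J,$$
are independent, and $\mathbb Ee^{v_i}\le1+2/R$. Hence $\Pr(\sum_iv_i>3s\log R)\le e^{2s}R^{-3s}$.

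There are at most $(5eR)^s$ pairs $(J,f)$. So $\sum_iv_i\le3s\log R$ for all of them, outside an event of probability at most $(5e^3/R^2)^s\le R^{-s}\le1/N$. Substituting $|f(X_i)|\le2Lr(\log R+v_i)$ in (5.2) proves the claim. ∎

**Proof of Theorem B(1).** By Lemma 5.2, Theorem 5.1 applies with $\delta/2$ in place of $\delta$. It gives a set $\Omega_1$ with $\mu(\Omega_1)\ge\delta/8$.

Let $K_j$ be the least power of two with $K_j\ge K_0$ and $K_j^{K_j/4}\ge R_j^3$. If $R_0$ is large, then $K_j\le C\log R_j/\log\log R_j$. These upper bounds increase geometrically in $j$, and $R_{j_*}\le N$. Therefore
$$\sum_{j\le j_*}K_j\le C\frac{\log N}{\log\log N}.\tag{5.3}$$

We claim that for each $j\le j_*$, with probability at least $1-N^{-1/4}$,
$$U_{K_j}\le NR_j^{-3/2}.\tag{5.4}$$
Indeed, $\mathbb EU_{K_j}\le NR_j^{-3}$, so Markov's inequality suffices if $R_j\ge N^{1/6}$. Otherwise $NR_j^{-3/2}\ge N^{3/4}$. Changing one sample point changes $U_{K_j}$ by at most $1$. By the bounded differences inequality, (5.4) then fails with probability at most $e^{-\sqrt N/2}$.

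Assume that (5.4) holds for every $j\le j_*$, and that the conclusion of Lemma 5.3 holds. Let $a$ be supported on at most $s_0$ points of $I(\Omega_1)$, with $\|a\|_1=1$. Rank its nonzero coordinates by decreasing absolute value. Let $T_j$ be the set of those whose rank is at most $s_{j+1}$, and let $B_j$ be the set of those whose rank lies in $(s_{j+1},s_j]$. Then $m_j=\|a_{B_j}\|_1$ satisfies $\sum_{j\le j_*}m_j=1$, and
$$|a_i|\le1/s_{j+1}\qquad\text{for }i\notin T_j.\tag{5.5}$$

By (5.4) and (5.5), after deleting coordinates of total mass at most $NR_j^{-3/2}/s_{j+1}=R_j^{-3/8}$, the set $B_j$ splits into $2K_j$ members of $\mathcal S$. The heaviest of them, $P$, has at most $s_j$ points. Hence
$$[a_P]_{r_j}\ge\frac\delta2\|a_P\|_1\ge\frac{\delta\,(m_j-R_j^{-3/8})}{4K_j}.$$
On the other hand, apply Lemma 5.3 to $T_j$ and to $T_j\cup P$. By (5.5), and since $s_j/s_{j+1}=R_j^{1/8}$,
$$[a_P]_{r_j}\le[a_{T_j}]_{r_j}+[a_{T_j\cup P}]_{r_j}\le6[a]+48LR_j^{-1/8}\log R_j.$$
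Combining the two estimates and summing over $j$,
$$\delta\le24[a]\sum_{j\le j_*}K_j+\sum_{j\le j_*}\Big(192LK_jR_j^{-1/8}\log R_j+R_j^{-3/8}\Big).$$
The last sum is at most $\delta/2$ if $R_0$ is large enough. By (5.3), $[a]\ge c_0\delta\log\log N/\log N$.

So, with probability at least $1-CN^{-1/4}\log\log N$, every subset of $I(\Omega_1)$ with at most $N/R_0$ points is shattered at this scale. Lemma 4.3, with $\gamma=\min\{\delta/8,1/R_0\}$, completes the proof. ∎

**Remark 5.4** The tail assumption was used only through the inequality $\|f\|_{\psi_1}\le2L\|f\|_{L_2}$. Theorem B(1) therefore holds under this weaker condition. In particular, it applies to convex, symmetric classes of linear functionals with a log-concave measure.

## 6 Optimality of the loss

In the following example each point carries a label. Points with different labels can be shattered together, but a generating function is large on at most one point of each label. The factor $\log N/\log\log N$ arises as the largest number of sample points that share a label.

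Let $N$ be large, $\lambda=\log N$ and $n_0=\lceil e^{3N\lambda^2}\rceil$. Let $\mathcal J$ be the set of pairs $j=(W,v)$, where $W:[N]\to[N^3]$ and $v\in[n_0]$. A point of $\Omega$ consists of the following independent coordinates:

- a label $b$, uniform in $[N]$, and a tag $d$, uniform in $[N^3]$;
- random signs $\xi_0$ and $(\xi_j)_{j\in\mathcal J}$;
- $\{0,1\}$-valued selectors $(\eta_j)_{j\in\mathcal J}$ with mean $e^{-\lambda^2}$.

For $j=(W,v)$, define
$$f_j=\xi_j\Big(\frac1\lambda+\eta_j\mathbf 1_{\{W(b)=d\}}\Big),\qquad F=\operatorname{absconv}\big(\{f_j:j\in\mathcal J\}\cup\{N\xi_0\}\big).$$
The only role of $N\xi_0$ is to ensure that $N\ge k^*$.

**Lemma 6.1** *The class $F$ is $L$-subgaussian for an absolute constant $L$. For large $N$, we have $N\ge k^*$ and $\rho_N\sim1$, and with probability at least $1/2$, some set of at least $N/2$ coordinates is $1$-shattered by $F\cap\rho_ND$.*

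**Proof.** Note that $1\le|\lambda f_j|\le1+\lambda\eta_j$ and $\|\lambda\eta_j\|_{\psi_2}\le1$. Conditionally on $(b,d)$, the variables $\xi_0$ and $\lambda f_j$ are independent and symmetric, with variances at least $1$ and $\psi_2$ norms at most $C$. A linear combination of them with coefficient vector $t$ therefore has $L_2$ norm at least $\|t\|_2$ and $\psi_2$ norm at most $C\|t\|_2$. This proves the first claim, and makes $Q$ an absolute constant.

The functions $\xi_0$ and $f_j$ are orthogonal, $1/\lambda\le\|f_j\|_{L_2}\le2/\lambda$, and $\log|\mathcal J|\sim N\lambda^2$. Hence $\mathbb E\max_j|G_{f_j}|\sim\sqrt N$, and
$$c\sqrt N\le H(\rho)\le C\sqrt N+\rho\qquad\text{for }\rho\ge2/\lambda.$$
Since $d_F=N$ and $H(\rho)/\rho$ is nonincreasing, it follows that $N\ge k^*$ and $\rho_N\sim1$. In particular, every $f_j$ belongs to $F\cap\rho_ND$.

The expected number of distinct labels in the sample is at least $(1-1/e)N$. By the bounded differences inequality, with probability at least $1-e^{-cN}$ there is a set $J$ of at least $N/2$ points with distinct labels. Condition on all labels and tags, and choose $W$ with $W(b(X_i))=d(X_i)$ for $i\in J$.

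Fix $z\in\{-1,1\}^J$. For each $v$, the event that $f_{(W,v)}(X_i)=(1+1/\lambda)z_i$ for all $i\in J$ has probability $(e^{-\lambda^2}/2)^{|J|}\ge e^{-2N\lambda^2}$. These $n_0$ events are independent. So every $z$ is realized, with probability at least $1-2^N\exp(-e^{N\lambda^2})$. ∎

**Proof of Theorem B(2).** By Lemma 6.1, $F$ satisfies the assumptions of Theorem B(1) with $\rho=\rho_N$ and an absolute constant $\delta$. Let $\mu(\Omega_0)\ge\gamma$, and put
$$s=2\Big\lfloor\frac{\log N}{8\log\log N}\Big\rfloor.$$
The part of $\Omega_0$ with a given label has measure at most $1/N$. Hence, for at least $\gamma N/2$ labels, it has measure at least $\gamma/(2N)$.

Consider first a sample whose size is Poisson with mean $N/2$. The numbers of its points in these parts are independent Poisson variables, with means in $[\gamma/4,1/2]$. For $N\ge N_1(\gamma)$, each of them is at least $s$ with probability at least
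$$e^{-1}\Big(\frac\gamma{4s}\Big)^s\ge N^{-1/2}.$$
The Poisson size exceeds $N$ with probability at most $e^{-cN}$. Also, the tags of $N$ sample points are distinct with probability at least $1-1/N$. Therefore, with probability at least
$$1-e^{-\gamma\sqrt N/2}-e^{-cN}-1/N\ge1-2/N,$$
there is a set $J\subset I(\Omega_0)$ of $s$ points with a common label and distinct tags.

Since $s$ is even, we may choose signs $(a_i)_{i\in J}$ with $\sum_{i\in J}a_i\xi_0(X_i)=0$. For every $W$, the equality $W(b)=d$ holds for at most one point of $J$. Consequently,
$$\sup_{f\in F}\sum_{i\in J}a_if(X_i)=\max_{j\in\mathcal J}\Big|\sum_{i\in J}a_if_j(X_i)\Big|\le1+\frac s\lambda\le2,$$
while $\|a\|_1=s$. So $I(\Omega_0)$ is not shattered at any scale greater than $2/s$. Since $2/s\sim\rho_N\log\log N/\log N$, the proof is complete. ∎
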